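\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\mud}{\mu_{\operatorname{d}}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Two-Thirds Law for Persistent Training of\\ Wasserstein GANs with Affine Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm W1-FE of Malik and Huang moves a minibatch of $m$ generated samples one Euler step along a Wasserstein-1 critic, and then takes $K$ regression steps toward the moved samples. In their experiments, training improves with $K$ up to a threshold and deteriorates beyond it. We determine the order of the worst-case threshold for generators that are affine in their parameters, with Jacobian norm at most one, learning rate $\gamma\le 1/2$, and $m\ge2$. Suppose that the generator can represent the data and that the critic directs each sample toward its correct position. If $\gamma K\le m^{2/3}/4$, the long-run average of the expected loss is at most a constant times the time step. If $\gamma K\ge Cm^{2/3}$, where $C$ is universal and can be taken to be $3$ for large $m$, we construct a model satisfying the same assumptions in which the loss tends to infinity almost surely. This happens for every constant time step and every initial parameter other than the optimum, although the critic is exact and the loss is convex. On the same model, WGAN with naive persistent training is stable for every $K$.
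\end{abstract}

\section{Introduction}

In a recent paper, \citet{MH24} view the Wasserstein generative adversarial network (WGAN) of \citet{Arjovsky17} as a rough simulation of a gradient-flow ordinary differential equation (ODE). Their algorithm W1-FE aims at a better simulation. It moves $m$ generated samples one Euler step along the critic and regresses the generator on the moved samples, reusing this minibatch for $K$ gradient steps. Such reuse is called \emph{persistent training} \citep{Fischetti18}, and $K=1$ gives back WGAN. In all three of their experiments, raising $K$ helps up to a threshold and hurts beyond it. They suggest overfitting as a possible cause and recommend locating the threshold numerically \citep[Section 6]{MH24}.

This leads to our question: how far can the persistency level be raised? To separate it from the other difficulties of adversarial training, we ask it in a favorable setting. The generator is affine in its parameters, with Jacobian norm at most one, and it can represent the data exactly. Its learning rate satisfies $\gamma\le1/2$, so that the regression steps are stable. The critic is \emph{aligned}, meaning that it directs each sample toward its correct position (Definition~\ref{def:aligned}).

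Two answers suggest themselves. As all minibatches share an exact solution, one may expect no threshold at all. Alternatively, as one sample influences its own fit by a relative amount of order $\gamma K/m$, one may expect trouble to start at $\gamma K\approx m$. Both answers are wrong: for $m\ge 2$, the worst-case threshold is at $\gamma K\asymp m^{2/3}$.

Our first main result, Theorem~\ref{thm:safe}, is a convergence bound for W1-FE in this setting. It applies whenever $\gamma K\le m^{2/3}/4$ and $m\ge2$, and it involves neither the number of parameters nor any condition number. Below the threshold, persistent training can save a factor of order $m^{2/3}$ in training epochs over WGAN with the best constant learning rate (Proposition~\ref{prop:comparison}).

Our second main result, Theorem~\ref{thm:diverge}, shows that this range cannot be enlarged by more than a constant factor. For $m\ge2$ and $\gamma K\ge Cm^{2/3}$, with $C=3$ for large $m$, we construct a generator for which the Wasserstein-1 loss of W1-FE tends to infinity almost surely, from every non-optimal initial parameter and for every constant time step. The data are uniform on a segment, as in the example that motivated WGAN \citep[Example 1]{Arjovsky17}. The critic is exact, and the loss is a norm of the parameter. The construction rests on a fact about least squares: early-stopped regression on labels that all equal $+1$ can have a mean prediction that is negative at \emph{every} input (Proposition~\ref{prop:reversal}).

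To our knowledge, no threshold for W1-FE has been proved before. The convergence theorem of \citet{MH24} concerns the Euler scheme on measures, where neither $m$ nor $K$ appears. The descent results of \citet{Milne21,Milne22} and the counterexamples of \citet{XuLi24} for other Wasserstein gradient flows also concern schemes without a generator. The closest work is in stochastic optimization. \citet{Agarwal20} prove rates for minibatch reuse on convex losses by algorithmic stability \citep{Bousquet02,Hardt16}, and we borrow this replace-one-sample argument. Their inner steps descend the minibatch loss itself, whereas those of W1-FE descend a squared error. \citet{Lavington23} study the latter kind of update for smooth losses. They obtain convergence up to a bias that disappears when the model fits the data exactly, and they give an example without exact fit in which the bias persists. For the Wasserstein-1 loss, we show that the bias can cause divergence despite exact fit, and we find the scale at which this begins.

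Section~\ref{sec:prelim} recalls the facts we need from optimal transport, and Section~\ref{sec:PF} sets up the model. Section~\ref{sec:main} states the results and compares W1-FE with WGAN. Section~\ref{sec:limitations} discusses what remains open, and Section~\ref{sec:conclusion} concludes. The longer proofs are in Appendix~\ref{sec:proofs}.

\section{Mathematical Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Let $\Pc_1(\R^d)$ be the set of probability measures on $\R^d$ with a finite first moment. For $\mu,\nu\in\Pc_1(\R^d)$, Kantorovich--Rubinstein duality \citep[Chapter 5]{Villani09} states that
\begin{equation}\label{duality}
W_1(\mu,\nu):=\min_{X\sim\mu,\;Y\sim\nu}\E|X-Y|=\max_{\varphi\ 1\text{-Lipschitz}}\int_{\R^d}\varphi\,d(\mu-\nu).
\end{equation}

\begin{definition}
A \emph{critic} is a $1$-Lipschitz function $\varphi:\R^d\to\R$. It is \emph{exact} for $(\mu,\nu)$, or a Kantorovich potential, if it attains the maximum in \eqref{duality}.
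\end{definition}

\begin{remark}\label{rem:direction}
If $\varphi$ is exact and $(X,Y)$ is an optimal coupling, then $\varphi(X)-\varphi(Y)=|X-Y|$ almost surely, so $\varphi$ has slope one along the segment from $Y$ to $X$. Hence $\nabla\varphi(X)=(X-Y)/|X-Y|$ whenever $X\ne Y$ and the gradient exists.
\end{remark}

\section{Problem Formulation}\label{sec:PF}

Let $z$ be the latent variable. We consider generators of the form
\begin{equation}\label{generator}
G_\theta(z)=g(z)+A(z)\theta,\qquad \theta\in\R^p,\qquad \|A(z)\|\le1,
\end{equation}
with $g$ and $A$ measurable and $\E|g(z)|<\infty$. This covers a network in which only a linear output layer is trained, as well as the linearization of a network, provided that the Jacobian is bounded. A bound $\|A\|\le L$ reduces to \eqref{generator} on replacing $\theta$ by $L\theta$ and the learning rate $\gamma$ by $L^2\gamma$. We assume that the data distribution $\mud$ is the law of $G_{\theta^*}(z)$ for some $\theta^*$. The loss is
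\[
J(\theta):=W_1\big(\operatorname{Law}(G_\theta(z)),\mud\big).
\]

Fix a batch size $m\in\N$, a persistency level $K\in\N$, a learning rate $\gamma\in(0,1/2]$, and deterministic time steps $\epsilon_n>0$. Epoch $n\ge0$ of W1-FE \citep[Algorithm 1]{MH24} does the following.
\begin{enumerate}
\item Obtain a critic $\varphi_n$ and put $v_n(z):=\nabla\varphi_n(G_{\theta_n}(z))$. Where the gradient does not exist, any measurable choice with $|v_n(z)|\le1$ is allowed.
\item Draw fresh independent copies $z_1,\dots,z_m$ of $z$, and put $\zeta_i:=G_{\theta_n}(z_i)-\epsilon_nv_n(z_i)$.
\item Starting from $\theta_n$, apply $\theta\gets\theta-\frac{\gamma}{m}\nabla_\theta\sum_i|\zeta_i-G_\theta(z_i)|^2$ a total of $K$ times. Call the result $\theta_{n+1}$.
\end{enumerate}
Throughout, we write
\[
\eta:=2\gamma\in(0,1],\qquad T:=\eta K=2\gamma K.
\]
Thus $T$ is the total regression time spent on one minibatch. With $A_i:=A(z_i)$ and $v:=v_n$, step 3 reads $\theta_{n+1}=\theta_n-\epsilon_nu_K$, where
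\begin{equation}\label{inner}
u_0=0,\qquad u_{k+1}=u_k+\frac{\eta}{m}\sum_{i=1}^mA_i^\top r_{i,k},\qquad r_{i,k}:=v(z_i)-A_iu_k .
\end{equation}
The time step does not appear in \eqref{inner}. An error in the direction $u_K$ therefore cannot be repaired by a smaller time step.

\begin{definition}\label{def:aligned}
Let $\alpha\in(0,1]$. The critic of epoch $n$ is \emph{$\alpha$-aligned} if
\[
\E_z\big[v_n(z)\cdot(G_{\theta_n}(z)-G_{\theta^*}(z))\big]\ge\alpha\,\E_z|G_{\theta_n}(z)-G_{\theta^*}(z)|.
\]
When $\alpha=1$, we simply call it \emph{aligned}.
\end{definition}

By Remark~\ref{rem:direction}, an exact critic that is differentiable at the generated points is aligned whenever $(G_{\theta_n}(z),G_{\theta^*}(z))$ is an optimal coupling. This is the case if $d=1$ and both maps are nondecreasing in a scalar $z$. It is also the case for $\theta_n$ near $\theta^*$ if $z$ takes finitely many values and $G_{\theta^*}$ is injective. In the following models it is the case for all parameters.

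\begin{definition}\label{def:segment}
The \emph{segment model} with Borel feature map $a:[0,1]\to\R^p$, $|a|\le1$, has $z$ uniform on $[0,1]$, $\mud$ uniform on $[0,1]\times\{0\}$, and
\[
G_\theta(z)=(z,\;a(z)\cdot\theta),\qquad\theta^*=0,\qquad\varphi_n(x_1,x_2)=|x_2|\quad\text{for all }n.
\]
Thus $v_n(z)=(0,\sgn(a(z)\cdot\theta_n))$, where we set $\sgn 0:=1$.
\end{definition}

The case $p=1$, $a\equiv1$ is \citet[Example 1]{Arjovsky17}. In any segment model, the coupling $(G_\theta(z),G_0(z))$ and the critic $|x_2|$ give the same value in \eqref{duality}. The critic is therefore exact and aligned for every $\theta$, and the loss is the convex function
\[
J(\theta)=\E|a(z)\cdot\theta|.
\]

\section{The Critical Persistency Level}\label{sec:main}

Define
\[
H:=\E[A(z)^\top A(z)],\qquad P_k(\lambda):=\eta\sum_{j=0}^{k-1}(1-\eta\lambda)^j,\qquad P:=P_K(H).
\]
The matrix $P$ is symmetric, satisfies $P\succeq\eta I$, and does not depend on $\theta$. If the averages in \eqref{inner} were expectations, we would have $u_K=Pb$, where $b:=\E[A(z)^\top v(z)]$ is the WGAN gradient. Persistent training would then be a fixed preconditioning of WGAN. The next result bounds the deviation caused by a finite minibatch.

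\begin{proposition}\label{prop:bias}
For every measurable $v$ with $|v|\le1$ and every $\delta\in\R^p$,
\begin{equation}\label{bias}
\big|\delta\cdot(P^{-1}\E u_K-b)\big|\le\beta\;\E|A(z)\delta|,\qquad\text{where}\quad\beta:=\frac{T+\frac32T^{3/2}}{m}.
\end{equation}
\end{proposition}

It is essential that \eqref{bias} involves the $L^1$ norm of $A(z)\delta$. An aligned critic supplies a restoring force of this size and no more, and the $L^2$ norm can be arbitrarily larger. Proposition~\ref{prop:bias} yields our first main result. Both are proved in Appendix~\ref{app:safe}.

\begin{theorem}\label{thm:safe}
In the setting of Section~\ref{sec:PF}, suppose that almost surely every critic is $\alpha$-aligned, and that $\beta<\alpha$. Then, for every $\theta_0\in\R^p$ and $N\in\N$,
\begin{equation}\label{rate}
\sum_{n<N}\epsilon_n\,\E J(\theta_n)\le\frac1{2(\alpha-\beta)}\bigg(\frac{|\theta_0-\theta^*|^2}{T}+\E|G_{\theta_0}(z)-G_{\theta^*}(z)|^2+10\sum_{n<N}\epsilon_n^2\bigg).
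\end{equation}
\end{theorem}

The first term shows what persistency gains: the squared distance in parameter space is divided by $T$. The price is the requirement $\beta<\alpha$, which limits $T$ to the order $m^{2/3}$. We now show that this limit is real.

For $a_1,\dots,a_m\in\R^p$, let $U(a_1,\dots,a_m)$ be the vector $u_K$ obtained from \eqref{inner} with scalar outputs and all labels equal to one, i.e., from
\begin{equation}\label{ones}
u_0=0,\qquad u_{k+1}=u_k+\frac\eta m\sum_{i=1}^m r_{i,k}\,a_i,\qquad r_{i,k}=1-a_i\cdot u_k .
\end{equation}
For a probability measure $\Lambda$ on the closed unit ball, let $\bar U(\Lambda)$ be the mean of $U$ when the $a_i$ are independent with law $\Lambda$.

\begin{proposition}\label{prop:reversal}
There are finite numbers $(T_m)_{m\ge2}$, with $T_m=6m^{2/3}$ for all sufficiently large $m$, such that the following holds. If $m\ge2$, $\eta\le1$, and $\eta K\ge T_m$, then there exist $p\in\N$ and a finitely supported probability measure $\Lambda_0$ on the open unit ball of $\R^p$ with
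\begin{equation}\label{reversal}
a\cdot\bar U(\Lambda_0)<0\qquad\text{for every $a$ in the support of }\Lambda_0.
\end{equation}
\end{proposition}

Consider the segment model with feature law $\Lambda_0$, at $\theta=-\bar U(\Lambda_0)$. By \eqref{reversal}, every generated point lies above the data, so the critic asks every point to move down. Yet one epoch of W1-FE moves every point \emph{up} in expectation.

The proof is in Appendix~\ref{app:reversal}, and its idea explains the exponent. Two common types of samples pull a shared parameter in opposite directions, through features of size $T^{-1/2}$. Samples of one type also have parameters of their own, which absorb a fraction of order $T/m$ of their labels. Their pull therefore weakens during the regression. We balance the two types so that, on average, the shared parameter leaves zero and is back at zero after exactly $K$ steps. The size of this excursion is of order
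\[
\underbrace{T}_{\text{time}}\times\underbrace{T^{-1/2}}_{\text{feature}}\times\underbrace{T/m}_{\text{imbalance}}=\frac{T^{3/2}}{m}.
\]
A third, rare type has a feature of size nearly one on the shared parameter. Once $T^{3/2}/m$ is large, the excursion carries it past its label, and its residual is negative on average. This residual drives a second shared parameter in the wrong direction, and that parameter then carries all samples with it.

Our second main result, proved in Appendix~\ref{app:diverge}, turns this one-epoch reversal into divergence.

\begin{theorem}\label{thm:diverge}
Let $m\ge2$, $\gamma\le1/2$, and $2\gamma K\ge T_m$. There is a segment model in which $J$ is a norm on $\R^p$ and W1-FE behaves as follows.
\begin{itemize}
\item[(i)] For every constant time step $\epsilon>0$ and every $\theta_0\ne0$, we have $J(\theta_n)\to\infty$ almost surely.
\item[(ii)] There are a nonempty open cone $\mathcal C\subset\R^p$ and $c_0>0$ such that, for every $\theta_0\in\mathcal C$,
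\[
\P\Big(J(\theta_n)\ge c_0\sum_{j<n}\epsilon_j\ \text{ for all }n\Big)\to1\qquad\text{as }\epsilon_0\to0,
\]
uniformly over nonincreasing sequences of time steps.
\end{itemize}
Statement (ii) also holds for every segment model whose feature map is close enough to this one in $L^1([0,1];\R^p)$, and hence for some smooth feature maps.
\end{theorem}

By (ii), small decreasing time steps with $\sum_n\epsilon_n=\infty$ do not remove the instability. To combine the two theorems, call $(m,K,\gamma)$ \emph{safe} if, for every model of Section~\ref{sec:PF} with aligned critics and every $\theta_0$, the runs with constant time step $\epsilon$ satisfy
\[
\lim_{\epsilon\to0}\ \limsup_{N\to\infty}\ \frac1N\sum_{n<N}\E J(\theta_n)=0 .
\]

\begin{corollary}\label{cor:law}
Let $m\ge2$ and $\gamma\le1/2$. Then $(m,K,\gamma)$ is safe if $\gamma K\le\frac14m^{2/3}$, and it is not safe if $\gamma K\ge Cm^{2/3}$. Here $C$ is a universal constant, and $C=3$ is valid for all sufficiently large $m$.
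\end{corollary}

\begin{proof}
If $T\le\frac12m^{2/3}$, then $\beta\le2^{-4/3}+\frac32\cdot2^{-3/2}<0.93$. By \eqref{rate}, the upper limit in $N$ is at most $72\epsilon$. For the second claim, apply Theorem~\ref{thm:diverge}(i) and Fatou's lemma, with $C:=\sup_{m\ge2}T_m/(2m^{2/3})<\infty$.
\end{proof}

\begin{remark}
Divergence sets in before overfitting in the usual sense. By \eqref{stability L2} below, the displacement of a sample in the minibatch differs from the one it would receive if it were held out by at most $2\epsilon_nT/m$ in root mean square. At $T=6m^{2/3}$, this is a fraction $12m^{-1/3}$ of the time step, which vanishes as $m\to\infty$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:diverge} needs each of the following three ingredients.
\begin{itemize}
\item[(a)] \emph{Reuse of the minibatch.} If each step of \eqref{inner} draws a fresh minibatch, with $v$ held fixed, then $\E u_K=Pb$ and $|u_K|\le T$. The proof of Theorem~\ref{thm:safe} gives \eqref{rate} for every $K$, with $\beta$ replaced by $0$ and $10$ by $T+T^2$.
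\item[(b)] \emph{At least two samples.} In a segment model with $m=1$, we have $u_K=P_K(|a_1|^2)\sgn(a_1\cdot\theta_n)a_1$. Hence $\E|\theta_{n+1}|^2\le\E|\theta_n|^2-2\epsilon_n\eta\,\E J(\theta_n)+\epsilon_n^2T$ for every $K$.
\item[(c)] \emph{The Wasserstein-1 critic.} If a segment model is trained with the Wasserstein-2 potential $x_2^2/2$, as in the algorithm W2-FE of \citet{HM24}, then $u_K=(I-(I-\eta\hat H)^K)\theta_n$, where $\hat H:=\frac1m\sum_ia_ia_i^\top$. Hence $|\theta_n|$ never increases when $\epsilon_n\le1$.
\end{itemize}
\end{remark}

\subsection{A Comparison: Two Ways to Persist}

WGAN with naive persistent training and learning rate $\rho>0$ applies the update
\begin{equation}\label{wgan}
\theta\gets\theta-\frac\rho m\sum_{i=1}^m\nabla_\theta\,\varphi_n(G_\theta(z_i))
\end{equation}
$K$ times per epoch with the same minibatch. Ordinary WGAN is the case $K=1$. \citet[Section 4.1]{MH24} argue that persistency benefits W1-FE and harms \eqref{wgan}, and their experiments agree. The next result confirms the benefit below the threshold. Together with Theorem~\ref{thm:diverge}, it shows that the ranking can reverse above it.

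\begin{proposition}\label{prop:comparison}
Write $\bar J_N:=\frac1N\sum_{n<N}\E J(\theta_n)$.
\begin{itemize}
\item[(i)] Let $4\le T\le\frac14m^{2/3}$. There are a segment model and an initial parameter for which W1-FE with time step $N^{-1/2}$ has $\bar J_N\le13/\sqrt N$ for all $N$, whereas ordinary WGAN with any constant learning rate has $\bar J_N\ge1/12$ for $2\le N\le T/2$.
\item[(ii)] In every segment model, and for all $m$, $K$, and $\rho$, WGAN with naive persistent training has
$\bar J_N\le\frac{|\theta_0|^2}{2\rho N}+\frac{K\rho}2$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $a(z)$ equal $(1,0)$ or $(0,T^{-1/2})$ with probability $1/2$ each, and let $\theta_0=(1,\sqrt T)$. Then $J(\theta)=\frac12|\theta^{(1)}|+\frac12|\theta^{(2)}|/\sqrt T$. We have $\beta<1/2$, and the first two terms in the parentheses of \eqref{rate} sum to at most $3$. This gives the bound for W1-FE.

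Under WGAN, $\theta^{(2)}/\sqrt T$ changes by at most $\rho/T$ per epoch. If $\rho\le1$, it follows that $J(\theta_n)\ge1/4$ for $n\le T/2$. If $\rho>1$, then $\E|\theta_{n+1}^{(1)}-\theta_n^{(1)}|=\rho/2$ gives $\E J(\theta_n)+\E J(\theta_{n+1})\ge1/4$. Hence $\bar J_N\ge\lfloor N/2\rfloor/(4N)\ge1/12$.

(ii) One update \eqref{wgan} increases $|\theta|^2$ by at most $\rho^2-\frac{2\rho}m\sum_i|a(z_i)\cdot\theta|$. Keeping the negative term for the first update of each epoch only, we get
$\E|\theta_{n+1}|^2\le\E|\theta_n|^2-2\rho\,\E J(\theta_n)+K\rho^2$. Now sum over $n$.
\end{proof}

\section{Limitations}\label{sec:limitations}

Theorem~\ref{thm:safe} requires an affine generator that represents the data, and $\alpha$-aligned critics. An exact critic need not be aligned in general, so the theorem is not a global guarantee for arbitrary WGANs. These restrictions do not weaken Theorem~\ref{thm:diverge}, whose example satisfies all of them.

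Corollary~\ref{cor:law} is a worst-case statement. The features of the divergent model depend on $(m,K,\gamma)$, and we have not estimated the number of parameters or the speed of divergence. A given generator may tolerate much larger $K$. The experiments of \citet{MH24} use nonlinear networks, estimated critics, and Adam, and we do not claim to predict the thresholds observed there.

For large $m$, our two constants differ by a factor of $12$. We have not computed how large $m$ must be for $C=3$ to be valid. The exact constant remains open, as does the threshold when the number of parameters is bounded.

\section{Conclusion}\label{sec:conclusion}

For an affine generator, persistent training in W1-FE preconditions the WGAN gradient, and reuse of the minibatch adds a bias. When the data are representable and the critics aligned, this bias is harmless while $\gamma K$ is a small multiple of $m^{2/3}$. At a larger multiple, and for $m\ge2$, it can send the loss to infinity almost surely despite an exact critic. Any convergence guarantee for W1-FE that covers this class of models must therefore restrict $K$ to the order $m^{2/3}/\gamma$.

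\appendix
\section{Theoretical Results}\label{sec:proofs}

\subsection{Bounds on the Regression Steps}

For $\lambda\in[0,1]$, we have $0\le P_k(\lambda)\le\eta k$ and $\lambda P_k(\lambda)=1-(1-\eta\lambda)^k\in[0,1]$. Since $(1-\eta\lambda)^K\le1/(1+T\lambda)$, we also have
\begin{equation}\label{P inverse}
\frac1{P_K(\lambda)}\le\frac1T+\lambda .
\end{equation}

\begin{lemma}\label{lem:basic}
For every minibatch and every $k$, the iterates \eqref{inner} satisfy
\[
|u_k|^2\le\eta k,\qquad\frac1m\sum_i|r_{i,k}|^2\le1,\qquad\frac1m\sum_i|A_iu_k|^2\le1 .
\]
\end{lemma}

\begin{proof}
Let $Bu:=m^{-1/2}(A_iu)_{i\le m}$ and $\hat v:=m^{-1/2}(v(z_i))_{i\le m}$, so that $\|B\|\le1$ and $|\hat v|\le1$. By induction,
\begin{equation}\label{closed form}
u_k=B^\top P_k(BB^\top)\hat v=P_k(B^\top B)B^\top\hat v,\qquad\hat v-Bu_k=(I-\eta BB^\top)^k\hat v .
\end{equation}
The three bounds follow from $\lambda P_k(\lambda)^2\le\eta k$, $\ 0\le(1-\eta\lambda)^k\le1$, and $0\le\lambda P_k(\lambda)\le1$, respectively.
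\end{proof}

\subsection{Proofs of Proposition~\ref{prop:bias} and Theorem~\ref{thm:safe}}\label{app:safe}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Replace $z_1$ by an independent copy $z_1'$, and mark the resulting quantities with a prime. Subtracting the two recursions gives
\[
u_{k+1}-u_{k+1}'=\Big(I-\frac\eta m\sum_{i\ge2}A_i^\top A_i\Big)(u_k-u_k')+\frac\eta m\big(A_1^\top r_{1,k}-(A_1')^\top r_{1,k}'\big).
\]
The matrix in front has norm at most one, so $|u_k-u_k'|\le\frac\eta m\sum_{j<k}(|r_{1,j}|+|r_{1,j}'|)$. By Lemma~\ref{lem:basic} and exchangeability, $\E|r_{1,j}|^2=\E|r'_{1,j}|^2\le1$. Hence $\Delta_k:=A_1(u_k-u_k')$ satisfies
\begin{equation}\label{stability L2}
(\E|\Delta_k|^2)^{1/2}\le\frac{2\eta k}m .
\end{equation}
Moreover, $|r_{1,j}|\le1+\sqrt{\eta j}$, and $r_{1,j}'$ is independent of $z_1$. Comparing sums with integrals,
\begin{equation}\label{stability cond}
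\frac1K\sum_{k<K}\E\big[|\Delta_k|\,\big|\,z_1\big]\le\frac1K\sum_{k<K}\frac\eta m\sum_{j<k}\big(2+\sqrt{\eta j}\big)\le\frac{T+\frac4{15}T^{3/2}}m .
\end{equation}

The vector $u_k'$ has the law of $u_k$ and is independent of $z_1$, so $\E[A_1^\top A_1u_k']=H\,\E u_k$. Taking expectations in \eqref{inner} therefore gives
\[
\E u_{k+1}=(I-\eta H)\E u_k+\eta b-\eta\,\E[A_1^\top\Delta_k].
\]
Solving this recursion, we obtain
\begin{equation}\label{error formula}
b-P^{-1}\E u_K=\sum_{k<K}q_k(H)\,\E[A_1^\top\Delta_k],\qquad q_k(\lambda):=\frac{\eta(1-\eta\lambda)^{K-1-k}}{P_K(\lambda)} .
\end{equation}
For $\lambda\in[0,1]$, the numbers $q_k(\lambda)$ are nonnegative and sum to one. By \eqref{P inverse}, each is at most $1/K+\eta\lambda$. Thus $\tilde q_k:=q_k-1/K$ satisfies
\[
\sum_{k<K}\tilde q_k(\lambda)^2=\sum_{k<K}q_k(\lambda)^2-\frac1K\le\eta\lambda .
\]
Since $|H\delta|=|\E[A_1^\top A_1\delta]|\le\E|A_1\delta|$, it follows that
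\begin{equation}\label{L1 to L2}
\sum_{k<K}\E|A_1\tilde q_k(H)\delta|^2=\delta\cdot H\sum_{k<K}\tilde q_k(H)^2\delta\le\eta|H\delta|^2\le\eta\,(\E|A_1\delta|)^2 .
\end{equation}
The inner product of \eqref{error formula} with $\delta$ equals
\[
\frac1K\sum_{k<K}\E\big[(A_1\delta)\cdot\Delta_k\big]+\sum_{k<K}\E\big[(A_1\tilde q_k(H)\delta)\cdot\Delta_k\big].
\]
By \eqref{stability cond}, the first term is at most $m^{-1}(T+\frac4{15}T^{3/2})\,\E|A_1\delta|$ in absolute value. By the Cauchy--Schwarz inequality, \eqref{stability L2}, and \eqref{L1 to L2}, the second is at most
\[
\sqrt\eta\;\E|A_1\delta|\,\Big(\frac{4\eta^2K^3}{3m^2}\Big)^{1/2}=\frac{2T^{3/2}}{\sqrt3\,m}\,\E|A_1\delta|
\]
in absolute value. As $\frac4{15}+\frac2{\sqrt3}<\frac32$, this proves \eqref{bias}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
For a fixed $v$, we have $\E[u_K\cdot Hu_K]=\E|A_1u_K'|^2=\E|A_1u_K-\Delta_K|^2$. By \eqref{P inverse}, Lemma~\ref{lem:basic}, \eqref{stability L2}, and $T/m\le\beta<1$,
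\[
\E[u_K\cdot P^{-1}u_K]\le\frac{\E|u_K|^2}T+\E[u_K\cdot Hu_K]\le1+\Big(1+\frac{2T}m\Big)^2\le10 .
\]
Let $\delta_n:=\theta_n-\theta^*$ and $V_n:=\delta_n\cdot P^{-1}\delta_n$. Let $\mathcal F_n$ be the information available just before the minibatch of epoch $n$ is drawn. Alignment says that $\delta_n\cdot b\ge\alpha\,\E_z|A(z)\delta_n|$, where $b$ is computed from $v_n$. By Proposition~\ref{prop:bias},
\[
\E[V_{n+1}\mid\mathcal F_n]\le V_n-2\epsilon_n(\alpha-\beta)\,\E_z|A(z)\delta_n|+10\epsilon_n^2 .
\]
The coupling $(G_{\theta_n}(z),G_{\theta^*}(z))$ shows that $J(\theta_n)\le\E_z|A(z)\delta_n|$, and \eqref{P inverse} gives $V_0\le|\delta_0|^2/T+\E|A(z)\delta_0|^2$. Taking expectations and summing over $n<N$ yields \eqref{rate}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reversal}}\label{app:reversal}

We first study an auxiliary regression. Fix real numbers $h_+,h_-,h_\star,c$ with
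\[
h_+^2<1,\qquad h_\star^2<1,\qquad h_-^2+c^2<1 .
\]
Each sample $i\le m$ has a type $\tau_i\in\{+,-,\star\}$ and the feature
\begin{equation}\label{auxiliary}
a_i=h_{\tau_i}\mathbf e_x+c\,\mathbf 1_{\{\tau_i=-\}}\mathbf e_i ,
\end{equation}
where $\mathbf e_x,\mathbf e_1,\dots,\mathbf e_m$ are orthonormal. We call $\mathbf e_i$ the private coordinate of sample $i$. Run \eqref{ones}, and put
\[
x_k:=\mathbf e_x\cdot u_k,\qquad R:=\frac1K\sum_{k<K}r_{1,k}.
\]
For $\pi\in[0,1]$, let $\bar x(\pi)$ be the mean of $x_K$ when the types are independent, equal to $-$ with probability $\pi$ and to $+$ otherwise. Let $\bar r(\pi)$ be the mean of $R$ when $\tau_1=\star$ and the other $m-1$ types are drawn in this way.

\begin{lemma}\label{lem:reduction}
Suppose that there are $0\le\pi_0<\pi_1\le1$ such that
\begin{equation}\label{criterion}
\bar x(\pi_0)>0>\bar x(\pi_1)\qquad\text{and}\qquad\max_{\pi\in[\pi_0,\pi_1]}\bar r(\pi)<0 .
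\end{equation}
Then some finitely supported $\Lambda_0$ on the open unit ball of a Euclidean space satisfies \eqref{reversal}.
\end{lemma}

\begin{proof}
We choose $q$, $\psi$, $s$, $M$, and $\pi$, in this order. All expectations below are polynomials in the real parameters involved. Strict inequalities therefore survive small changes of these parameters, uniformly in $\pi\in[\pi_0,\pi_1]$.

Draw the types independently, with probabilities $q$, $(1-q)\pi$, and $(1-q)(1-\pi)$ for $\star$, $-$, and $+$. By \eqref{criterion}, we can fix $q>0$ so small that $\E x_K$ is positive at $\pi_0$ and negative at $\pi_1$, and that $\E[R\mid\tau_1=\star]<0$ on $[\pi_0,\pi_1]$.

Put $\psi_\star:=1$ and $\psi_+=\psi_-:=\psi\in(0,1)$. As $\E|R|\le1$ by Lemma~\ref{lem:basic}, we can fix $\psi$ so small that
\[
\E[\psi_{\tau_1}R]\le q\,\E[R\mid\tau_1=\star]+\psi<0\qquad\text{on }[\pi_0,\pi_1].
\]

Now add $s\psi_{\tau_i}\mathbf e_w$ to the feature \eqref{auxiliary}, where $\mathbf e_w$ is a new orthonormal direction, and let $w_K:=\mathbf e_w\cdot u_K$. By \eqref{ones} and exchangeability,
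\[
\E w_K=sT\,\E[\psi_{\tau_1}R],
\]
where $R$ now depends on $s$. For a sufficiently small $s>0$, which we fix, all features have norm below one and there is $\kappa>0$ such that
\begin{equation}\label{three signs}
\E x_K>0\ \text{ at }\pi_0,\qquad\E x_K<0\ \text{ at }\pi_1,\qquad\E w_K<-\kappa\ \text{ on }[\pi_0,\pi_1].
\end{equation}

The features are not yet identically distributed, because the private coordinate depends on $i$. Replace $\mathbf e_i$ by $\mathbf e_{j_i}$, where $j_1,\dots,j_m$ are independent and uniform on $\{1,\dots,M\}$, independently of the types. The features are now independent with a common finitely supported law on the open unit ball of $\R^{M+2}$. With probability at least $1-m^2/M$ the $j_i$ are distinct, and then $(x_K,w_K)$ is unchanged. Since $|u_K|\le\sqrt T$ always, \eqref{three signs} remains true for all large $M$. Also, $\mathbf e_j\cdot u_K=0$ unless $j\in\{j_1,\dots,j_m\}$, so $|\mathbf e_j\cdot\E u_K|\le m\sqrt T/M$ for $j\le M$.

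Fix such an $M$ with $m\sqrt T/M<s\psi\kappa$. By the intermediate value theorem, choose $\pi\in(\pi_0,\pi_1)$ with $\E x_K=0$, and let $\Lambda_0$ be the resulting feature law. Every $a$ in its support satisfies
\[
a\cdot\E u_K\le-s\psi\kappa+\frac{m\sqrt T}M<0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:large}
There is $m_0$ such that \eqref{criterion} can be satisfied whenever $m\ge m_0$, $\eta\le1$, and $\eta K=6m^{2/3}$.
\end{lemma}

\begin{proof}
Put $h:=m^{-1/3}$ and take
\[
h_+=h,\qquad h_-=-h,\qquad h_\star=-c,\qquad c=0.999,\qquad\pi=\frac{1+h\sigma}2\quad\text{with }\sigma\in[0,3].
\]
These choices are admissible for large $m$. Note that $\eta h^2=6/K$, $\ 1/m=h^3$, and $1/K\le h^2$.

Let $\iota\in\{0,1\}$ be the number of samples of type $\star$, so that $\iota=0$ for $\bar x$ and $\iota=1$ for $\bar r$. Let $mf_\pm$ be the number of samples of type $\pm$, and put $S:=(f_+-f_-)/h$. All samples of type $-$ have the same value of $c\,\mathbf e_i\cdot u_k$, which we denote by $hy_k$. The residuals of the types $+$, $-$, and $\star$ are then $1-hx_k$, $\ 1+hx_k-hy_k$, and $1+cx_k$. Using $f_++f_-=1-\iota h^3$, the recursion \eqref{ones} becomes
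\begin{equation}\label{two dim}
\begin{aligned}
x_{k+1}&=x_k+\frac6K\Big(S+f_-y_k-\iota ch-(1-\iota h^3+\iota c^2h)\,x_k\Big),\\
y_{k+1}&=y_k+\frac{6c^2}K\big(1+hx_k-hy_k\big),
\end{aligned}
\end{equation}
with $x_0=y_0=0$. (If $f_-=0$, we take the second line as the definition of $y_k$.)

The variable $S$ has mean $-\sigma(1-\iota h^3)$ and variance at most $1/(mh^2)=h$. Hence $\E|S+\sigma|=O(\sqrt h)$. Also $f_-=\frac12(1-\iota h^3-hS)$, so $|f_--\frac12|=O(h+|S+\sigma|)$. Here and below, the implied constants are absolute.

We compare \eqref{two dim} with the system
\[
X'=6\big(-\sigma+\tfrac12Y-X\big),\qquad Y'=6c^2,\qquad X(0)=Y(0)=0 ,
\]
whose solution is $Y(t)=6c^2t$ and
\[
X_\sigma(t)=3c^2t-\Big(\sigma+\frac{c^2}2\Big)(1-e^{-6t}).
\]
This solution and its first two derivatives are bounded on $[0,1]$, uniformly in $\sigma\in[0,3]$. The recursion \eqref{two dim} is an Euler scheme with step $1/K$ for an affine vector field, whose Lipschitz constant is bounded by an absolute constant because $0\le f_-\le1$. Along $(X_\sigma,Y)$, this field differs from that of the limiting system by $O(h+|S+\sigma|)$. The discrete Gr\"onwall inequality gives $\max_{k\le K}|x_k-X_\sigma(k/K)|=O(h+|S+\sigma|+1/K)$. Taking expectations,
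\begin{equation}\label{limits}
\bar x(\pi)=X_\sigma(1)+O(\sqrt h),\qquad\bar r(\pi)=1+c\int_0^1X_\sigma(t)\,dt+O(\sqrt h).
\end{equation}

The function $\sigma\mapsto X_\sigma(1)$ is strictly decreasing and vanishes at
\[
\sigma_*:=\frac{3c^2}{1-e^{-6}}-\frac{c^2}2\in(0,3).
\]
At this point,
\[
1+c\int_0^1X_{\sigma_*}(t)\,dt=1+3c^3\Big(\frac12-\frac1{1-e^{-6}}+\frac16\Big)=1-c^3\Big(1+\frac3{e^6-1}\Big)<0,
\]
because $c^3>0.997$ and $3/(e^6-1)>0.007$. Fix a closed interval in $[0,3]$, with $\sigma_*$ in its interior, on which $1+c\int_0^1X_\sigma\,dt$ is negative. By \eqref{limits}, the corresponding interval of values of $\pi$ satisfies \eqref{criterion} for all large $m$, whatever $K$ is.
\end{proof}

\begin{lemma}\label{lem:small}
For every $m\ge2$, there is $T_m'<\infty$ such that \eqref{criterion} can be satisfied whenever $\eta\le1$ and $\eta K\ge T_m'$.
\end{lemma}

\begin{proof}
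Take $h_+=\frac14$, $h_-=-\frac14$, and $h_\star=c=\frac12$. For $\lambda\in(0,1]$, we have $(1-\eta\lambda)^K\le e^{-\lambda T}$ and $\frac1K\sum_{k<K}(1-\eta\lambda)^k\le1/(\lambda T)$. By \eqref{closed form}, as $T\to\infty$, the vector $u_K$ tends to the least-squares solution of minimal norm and $R$ tends to the least-squares residual of sample $1$. The convergence is uniform in $\eta\le1$ and over the finitely many assignments of types.

Suppose that no sample has type $\star$. If some sample has type $+$, then all labels can be fitted, and this forces $x=4$. If all have type $-$, the solution of minimal norm is $\frac{16}{m+4}\sum_ia_i$, so $x=-4m/(m+4)$. Hence
\[
\bar x(\pi)\to4(1-\pi^m)-\frac{4m}{m+4}\pi^m .
\]
This limit is positive at $\pi_0:=0$ and negative at some $\pi_1<1$.

Now suppose that $\tau_1=\star$ and that $j$ of the other samples have type $+$. The samples of type $-$ are fitted by their private coordinates, so $x$ minimizes $j(1-x/4)^2+(1-x/2)^2$. The residual of sample $1$ is then $-j/(j+4)$. Hence $\bar r(\pi)\to-\E[j/(j+4)]$ uniformly in $\pi$. As $m\ge2$, this limit is at most $-(1-\pi_1)/5$ on $[0,\pi_1]$.
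\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reversal}]
Put $T_m:=6m^{2/3}$ for $m\ge m_0$ and $T_m:=T_m'$ for $2\le m<m_0$. Given $\eta K\ge T_m$, let $\eta':=T_m/K\le\eta$. The three lemmas give a law satisfying \eqref{reversal} for the pair $(\eta',K)$. Multiply all its features by $\omega:=\sqrt{\eta'/\eta}\le1$. By \eqref{ones}, the output for $\eta$ and the features $\omega a_i$ is $1/\omega$ times the output for $\eta'$ and the features $a_i$. The scaled law therefore satisfies \eqref{reversal} for $(\eta,K)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:diverge}}\label{app:diverge}

\begin{proof}
\emph{Step 1: the model.} Take $\Lambda_0$ from Proposition~\ref{prop:reversal}, and put $e:=-\bar U(\Lambda_0)/|\bar U(\Lambda_0)|$. By \eqref{reversal}, there is $c_1>0$ such that the closed set $F:=\{a:a\cdot e\le c_1\}$ has $\Lambda_0(F)=0$. For $\ell\in(0,1)$, define
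\[
\Phi(\theta):=e\cdot\theta-\ell|\theta|,\qquad\mathcal C:=\{\theta:\Phi(\theta)>0\}.
\]
Fix $\ell$ so close to one that $|\theta/|\theta|-e|\le c_1$ on $\mathcal C$. Then
\begin{equation}\label{labels}
a\cdot\theta>0\qquad\text{whenever }\theta\in\mathcal C,\ |a|\le1,\text{ and }a\notin F.
\end{equation}
The function $\Phi$ is positively homogeneous, superadditive, and $2$-Lipschitz.

For a probability measure $\Lambda$ on the closed unit ball, put
\[
\nu(\Lambda):=\Phi(-\bar U(\Lambda))-4m\sqrt T\,\Lambda(F).
\]
Since $U$ is a polynomial and $F$ is closed, $\nu$ is lower semicontinuous under weak convergence. Also $\nu(\Lambda_0)=(1-\ell)|\bar U(\Lambda_0)|>0$. Spread each atom of $\Lambda_0$ uniformly over a small ball, and mix in a small amount of the uniform law on the unit ball. This gives a law $\Lambda$ with $\nu:=\nu(\Lambda)>0$ that has a density bounded below on the unit ball.

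Let $a:[0,1]\to\R^p$ be a Borel map with $|a|\le1$ and law $\Lambda$, and consider its segment model. The loss $J$ is a norm, so $J(\theta)\ge c_2|\theta|$ for some $c_2>0$. Step 2 uses only $\nu>0$ and $c_2>0$. Both properties persist under small $L^1$ perturbations of the feature map, which proves the last assertion of the theorem.

\smallskip
\emph{Step 2: proof of (ii).} Let $\xi_n$ be the value of $-U$ on the features of minibatch $n$. Let $\chi_n$ be the indicator that at least one of these features lies in $F$. The pairs $(\xi_n,\chi_n)$ are bounded, independent, and identically distributed. By the strong law of large numbers,
\[
Z_j:=\Phi\Big(\sum_{n<j}\xi_n\Big)-4\sqrt T\sum_{n<j}\chi_n
\]
satisfies $\lim_jZ_j/j\ge\nu$ almost surely. Hence $Q:=\sup_{j\ge0}(\nu j/2-Z_j)$ is almost surely finite. It depends neither on $\theta_0$ nor on the time steps.

Let $D_n:=(\theta_{n+1}-\theta_n)/\epsilon_n$. If $\theta_n\in\mathcal C$ and $\chi_n=0$, then all labels equal one by \eqref{labels}, so $D_n=\xi_n$. By Lemma~\ref{lem:basic}, $|D_n-\xi_n|\le2\sqrt T\chi_n$ whenever $\theta_n\in\mathcal C$. Suppose that $\theta_0,\dots,\theta_{n-1}\in\mathcal C$. Then
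\[
\Phi\Big(\sum_{i<j}D_i\Big)\ge Z_j\ge\frac{\nu j}2-Q\qquad\text{for all }j\le n.
\]
Summation by parts gives $\theta_n=\theta_0+\sum_{j=1}^n\omega_j\sum_{i<j}D_i$, with $\omega_j:=\epsilon_{j-1}-\epsilon_j\ge0$ for $j<n$ and $\omega_n:=\epsilon_{n-1}$. As $\sum_j\omega_j=\epsilon_0$ and $\sum_jj\omega_j=\sum_{j<n}\epsilon_j$, superadditivity yields
\begin{equation}\label{escape}
\Phi(\theta_n)\ge\Phi(\theta_0)-\epsilon_0Q+\frac\nu2\sum_{j<n}\epsilon_j .
\end{equation}
On the event $\{Q<\Phi(\theta_0)/\epsilon_0\}$, it follows by induction that $\theta_n\in\mathcal C$ and that \eqref{escape} holds for all $n$. The probability of this event tends to one as $\epsilon_0\to0$. Since $J(\theta)\ge c_2|\theta|\ge c_2\Phi(\theta)$, statement (ii) holds with $c_0:=c_2\nu/2$.

\smallskip
\emph{Step 3: a minibatch that steers toward the cone.} We turn to (i). Replacing $\theta_n$ by $\theta_n/\epsilon$, we may assume that $\epsilon=1$. For fixed labels, $u_K$ is a polynomial in $(a_1,\dots,a_m)$ that vanishes at the origin. It therefore equals a given $\theta\ne0$ only on a Lebesgue-null set. As $\Lambda$ has a density, $(\theta_n)$ is a Markov chain on $\R^p\setminus\{0\}$. The ties $a_i\cdot\theta_n=0$ have probability zero, so the chain is symmetric under $\theta\mapsto-\theta$.

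Let $\mathcal B$ be the open convex set of minibatches with $|a_i|<1$ and $a_i\cdot e>0$ for all $i$. By \eqref{closed form}, $U$ is an invertible matrix applied to $\sum_ia_i$, so $U\ne0$ on $\mathcal B$. We have $e\cdot U>0$ when every $a_i$ equals $e/2$. We also have $e\cdot U<0$ somewhere in $\mathcal B$, because $e\cdot\bar U(\Lambda_0)<0$. By continuity, $-e\cdot U/|U|$ takes a value in $(0,1/\sqrt2]$ at some $(a_i^\circ)\in\mathcal B$. Thus
\[
-U(a_1^\circ,\dots,a_m^\circ)=s_1e+s_2t^\circ,\qquad0<s_1\le s_2,
\]
for a unit vector $t^\circ\perp e$. Put $\kappa:=(1-\ell)s_1/4$.

Consider $\theta\ne0$ with $e\cdot\theta\ge0$, and let $\hat\theta:=\theta/|\theta|$. Choose a unit vector $t\perp\hat\theta$ and $\phi\in[0,\pi/2]$ with $e=\hat\theta\cos\phi+t\sin\phi$. Let $O$ be an orthogonal map with $Oe=\hat\theta$ and $Ot^\circ=t$. The map $U$ is continuous and commutes with orthogonal maps. Hence there is $\varrho>0$, independent of $\theta$, such that every minibatch with $\max_i|a_i-Oa_i^\circ|<\varrho$ lies in the unit ball, has all labels equal to one, and moves $\theta$ to a point $\theta'$ with
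\[
|\theta'-\theta-s_1\hat\theta-s_2t|\le\kappa .
\]
Call such a minibatch \emph{steering}. Since the density of $\Lambda$ is bounded below, a steering minibatch has probability at least some $p_*>0$ that does not depend on $\theta$. As $s_1\cos\phi+s_2\sin\phi\ge s_1$, it gives
\[
e\cdot\theta'\ge e\cdot\theta+s_1-\kappa,\qquad|\theta'|\le|\theta|+s_1+\frac{s_2^2}{2(|\theta|+s_1)}+\kappa .
\]
In particular, $e\cdot\theta'\ge e\cdot\theta+s_1/2$ and
\begin{equation}\label{steer}
\Phi(\theta')\ge\Phi(\theta)+2\kappa-\frac{s_2^2}{2(|\theta|+s_1)} .
\end{equation}

\smallskip
\emph{Step 4: proof of (i).} Fix $Q_0>0$ with $\P(Q<Q_0)\ge1/2$, and let $L\in\N$. Start from $\theta$ with $0<|\theta|\le L$ and $e\cdot\theta\ge0$. After $j$ consecutive steering minibatches, the parameter has norm at least $js_1/2$. By \eqref{steer}, the value of $\Phi$ after $n$ of them is at least
\[
-L+2\kappa n-\frac{s_2^2}{s_1}\sum_{j<n}\frac1{j+2}.
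\]
This exceeds $Q_0$ for some $n=n_L$ that does not depend on $\theta$. From there, by \eqref{escape}, the event $E:=\{|\theta_n|\to\infty\}$ has probability at least $1/2$. By symmetry, $E$ has probability at least $p_*^{n_L}/2$ from every starting point with $0<|\theta|\le L$.

By L\'evy's zero--one law, $\P(E\mid\theta_0,\dots,\theta_n)\to\mathbf 1_E$ almost surely. Outside $E$, there is an $L$ such that $|\theta_n|\le L$ infinitely often. By the Markov property, these conditional probabilities are then at least $p_*^{n_L}/2$ infinitely often, so they do not tend to zero. Hence $\P(E)=1$, and $J(\theta_n)\ge c_2|\theta_n|\to\infty$ almost surely.
\end{proof}

\end{document}
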